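# Limit Cycles and Arbitrary Dynamics in Blind Source Separation with Two Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative inversion algorithms for Blind Source Separation drive a nonlinear correlation matrix $E[f(y)g^T(y)]$ towards the identity. When $g$ is linear they descend a negative log-likelihood, and it has been suggested that a second nonlinearity may improve their global behaviour. We show that it also permits arbitrary behaviour. Let $f$ and $g$ be continuous, odd, strictly increasing and of polynomial growth, with $\sup fg>1$. Suppose that neither is linear and that no linear combination involving both is a polynomial. Then every smooth flow on a closed manifold occurs on an attracting invariant manifold of the mean dynamics, up to an arbitrarily small $C^1$ error and a constant rescaling of time. Only the number of sources and their densities are chosen. The sources are independent, symmetric, log-concave and non-Gaussian, although close to Gaussian, and every separating solution is stable. For a cubic paired with $\tanh$ or $\arctan$, three such sources already produce an attracting limit cycle.

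## 1 Introduction

In Blind Source Separation (BSS) one observes $x=Hs$, where $s$ is a vector of $N$ independent non-Gaussian sources and $H$ is an unknown invertible matrix. A matrix $W$ produces the outputs $y=Wx=Gs$, with $G=WH$. The matrix $G$ is *separating* if it has exactly one nonzero entry in each row and column.

Cruces, Cichocki and Castedo [1] derived many adaptive algorithms from the equation $R_{fg}(G)=I$, where $R_{fg}(G)=E[f(y)g^T(y)]$ and the functions $f,g$ act componentwise. Their two Iterative Inversion recursions, called II1 and II2, are

$$G\leftarrow\big(I+\mu(R_{fg}-I)\big)^{-1}G,\qquad G\leftarrow G-\mu(R_{fg}-I)G. \tag{1}$$

The use of two nonlinearities goes back to Jutten and Hérault [2], and the on-line form of II2 to Cichocki, Unbehauen and coworkers [3]. For small steps both recursions follow the mean flow

$$\dot G=F(G):=\big(I-R_{fg}(G)\big)G. \tag{2}$$

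The choice $g(y)=y$ gives the natural gradient algorithm [4]. One reason given in [1] for going beyond it is that two nonlinearities may have better global properties.

Little has been proved about those properties. The stability results in [1, 5, 6, 7] are local. Cheung and Xu [8] obtained global convergence for two sources and a single cubic nonlinearity. Spurious stable equilibria are known for contrast-based methods [9]. Cox and Adams [10] observed oscillations numerically, after corrupting the learning rule with crosstalk. We know of no earlier proof that (2), with independent sources, can have a periodic or chaotic attractor.

We prove that, for each fixed pair $(f,g)$ described in the abstract, the flow (2) can reproduce every smooth flow on a closed manifold to any accuracy (Theorem 1). The pair $(y^3,\tanh y)$ is an example. The sources are close to Gaussian, and their number depends on the flow and the accuracy. All separating solutions are stable, yet on the attracting manifold every output remains a mixture of many sources. For a cubic paired with $\tanh$ or $\arctan$, we also obtain an attracting limit cycle for every $N\ge3$ (Theorem 2).

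Universality theorems of this type are known for competing species [11], parabolic equations [12], potential wells [13] and replicator dynamics [14]. We follow their strategy of realizing a flow on an invariant manifold, and Section A.1 adapts Tao's use of a confining potential and of the graph of a one-form [13]. In those works the designer chooses a multivariate function or an interaction matrix. Here the rule is fixed, the mixing matrix drops out of (2), and independence leaves only one univariate density per source. Our construction uses most of the sources to impose constraints on the remaining ones.

Section 2 reduces (2) to a flow of rotations, and Section 3 places the known algorithms in that description. Section 4 states the theorems and their consequences, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Iterative Inversion as a Rotation Problem

We assume throughout:

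**(A)** The functions $f,g$ are continuous, odd, strictly increasing and bounded in absolute value by a polynomial, and $\sup fg>1$.

Without the last condition, $R_{fg}=I$ has no solution. Let $\xi$ be a standard normal variable, with density $\varphi$. By (A), there is a unique $\sigma>0$ with $E[f(\sigma\xi)g(\sigma\xi)]=1$.

For $0<\epsilon\le1/4$, call a source *$\epsilon$-regular* if it has unit variance and density $\varphi(1+h)$, where $h\ne0$ is even, smooth and compactly supported, and $|h|,|h'|,|h''|<\epsilon$. Such a source is symmetric, log-concave and non-Gaussian.

We write $a\wedge b=ab^T-ba^T$. Powers $u^j$ of a vector are taken componentwise.

### 2.1 Invariant Manifolds

Let $\mathcal A$ be a compact invariant $C^1$ submanifold, without boundary, of a flow $\phi_t$. Let $N_t(x)$ be the map that $D\phi_t(x)$ induces on the quotient by $T_x\mathcal A$. We call $\mathcal A$ *normally attracting* if, for some $C,c>0$,

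$$\|N_t(x)\|\,\max\big(1,\|(D\phi_t|_{T_x\mathcal A})^{-1}\|\big)\le Ce^{-ct}\qquad(x\in\mathcal A,\ t\ge0). \tag{3}$$

We use two classical results.

**Persistence** [15, 16]. A normally attracting manifold attracts a neighbourhood at an exponential rate. Every sufficiently $C^1$-close vector field has a normally attracting manifold, which tends to the original one in $C^1$ as the perturbation tends to zero.

**Slow manifolds** [17]. Let $Z$ be a smooth field vanishing on a closed submanifold $\mathcal M$. Suppose that at each point of $\mathcal M$ the derivative $DZ$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. Let $\Pi$ be the projection onto $T\mathcal M$ along the range of $DZ$, and let the smooth field $Y_\lambda$ depend smoothly on finitely many parameters $\lambda$. For large $\Lambda$ and small $\lambda$, the field

$$\Lambda Z+Y_\lambda \tag{4}$$

has an invariant graph over $\mathcal M$. This graph attracts a fixed neighbourhood of $\mathcal M$, with normal contraction rate of order $\Lambda$. As $\Lambda\to\infty$ and $\lambda\to0$, the graph tends to $\mathcal M$ in $C^2$, and the field that it induces on $\mathcal M$ tends in $C^1$ to the *reduced field* $\Pi Y_0$.

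Fix a smooth vector field $V$ on a closed submanifold $M$ of the unit sphere of $\mathbb R^d$, and a tolerance $\epsilon$. A field $X$ on a manifold of matrices *carries $V$* if it has a normally attracting manifold $\iota(M)$ such that:

- $\iota$ is a $C^1$ embedding with a smooth left inverse $\rho$ defined near $\iota(M)$;
- the induced field $\tilde V=(D\rho\,X)\circ\iota$ satisfies $\|\tilde V-V\|_{C^1}<\epsilon$;
- $\inf_{x\ne x'}\|\iota(x)-\iota(x')\|_F/|x-x'|>1/2$.

**Lemma 1** *Carrying $V$ is a $C^1$-open property. If the reduced field of (4) carries $V$, then so does (4) for large $\Lambda$ and small $\lambda$, on an arbitrarily close manifold. The same statements hold for the property of having a normally attracting periodic orbit.*

**Proof:** Openness follows from persistence, after parametrizing the perturbed manifold so that $\rho$ remains a left inverse. Hence the field induced on $\mathcal M$ by (4) has the property. Lift its invariant manifold to the graph, and compose $\rho$ with the tubular projection onto $\mathcal M$.

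It remains to check (3). The map $N_t$ is block triangular, with one block inside the graph and one transverse to it. The first block satisfies (3) by persistence. The second does because it contracts at a rate of order $\Lambda$, while the tangential rates stay bounded. Variation of constants bounds the contribution of the off-diagonal block by $Cte^{-ct}$. □

### 2.2 The Reduced Flow

Let $H_n$ be the monic Hermite polynomials. Define the odd entire function

$$\hat f(t)=E[f(\sigma(\xi+t))]=E\big[f(\sigma\xi)e^{t\xi-t^2/2}\big]=\sum_{j\text{ odd}}f_jt^j,$$

where the second expression is used for complex $t$. Thus $f_j=E[f(\sigma\xi)H_j(\xi)]/j!$. Define $\hat g$ and $g_j$ likewise, and note that $f_1,g_1>0$. Put

$$\omega_{jk}=f_jg_k-f_kg_j,\qquad \gamma_n=\omega_{n-1,1}.$$

Then $\hat f(tu)\wedge\hat g(tu)=\sum_nt^n\tau_n(u)$, where $n$ runs over the even integers $n\ge4$ and

$$\tau_n(u)=\gamma_n\,u^{n-1}\wedge u+\sum_{3\le j<k,\ j+k=n}\omega_{jk}\,u^j\wedge u^k. \tag{5}$$

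Let $\mathcal F_N$ be the space of fields on the orthogonal group $O(N)$ of the form

$$X(U)=\sum_{l=1}^N\Big(\sum_nc_{ln}\tau_n(u_l)\Big)U, \tag{6}$$

where $u_l$ is column $l$ of $U$ and finitely many $c_{ln}$ are nonzero. We call the inner sum the *torque* of column $l$, and set $\kappa_l=\sum_nc_{ln}\gamma_n$.

**Lemma 2** *Let $N\ge2$, and let $X\in\mathcal F_N$ have all $\kappa_l>0$. Suppose that $X$ carries $V$, or has a normally attracting periodic orbit. Then there are $N$ independent $\epsilon$-regular sources such that a positive multiple of (2), written in the variable $U=G/\sigma$, has the same property on an arbitrarily close manifold. All its separating equilibria are exponentially stable, and they become unstable if $f$ and $g$ are interchanged.*

**Proof:** Take the densities $\varphi(1+h_l/\Lambda)$, where $h_l$ is even, smooth and compactly supported, with $E[h_l(\xi)]=E[\xi^2h_l(\xi)]=0$. Writing the expectation as an integral over $y$ shows that $R_{fg}$ is smooth in $G$ and polynomial in $1/\Lambda$. Thus $\Lambda$ times the mean field has the form (4), with $\lambda=1/\Lambda$, where $Z$ is the mean field for Gaussian sources. This $Z$ vanishes on $O(N)$.

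Let $z$ be a standard normal vector. Replacing $U\in O(N)$ by $(I+\Delta)U$ multiplies the Gaussian density of $y/\sigma$ by $1+z^T\Delta z-\operatorname{tr}\Delta$, to first order. The resulting variation of $R_{fg}$ has entries

$$f_1g_1(\Delta_{ij}+\Delta_{ji})\quad(i\ne j),\qquad E[(\xi^2-1)f(\sigma\xi)g(\sigma\xi)]\,\Delta_{ii}\quad(i=j).$$

The last expectation is positive because $fg$ increases with the absolute value of its argument. The slow manifold theorem therefore applies with $\mathcal M=O(N)$, and $\Pi$ extracts the skew-symmetric part of $\Delta$. The reduced field is

$$-\frac12\sum_lE\big[h_l(u_l^Tz)\,f(\sigma z)\wedge g(\sigma z)\big]\,U. \tag{7}$$

For a unit vector $u$, independence of the coordinates of $z$ gives

$$E\big[e^{tu^Tz-t^2/2}f(\sigma z)\wedge g(\sigma z)\big]=\hat f(tu)\wedge\hat g(tu).$$

Hence (7) equals $X$ for the polynomials $h_l=-2\sum_nc_{ln}H_n/n!$. These are nonzero and satisfy the two moment conditions. Cut them off smoothly outside a large interval, and restore the moment conditions with small multiples of two fixed even bump functions. By dominated convergence, (7) is then arbitrarily $C^1$-close to $X$. Lemma 1 gives the first assertion for large $\Lambda$.

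The separating equilibria are the matrices $P\operatorname{diag}(\sigma_l)$, where $P$ is a signed permutation and $\sigma_l$ is the unique positive solution of $E[f(\sigma_ls_l)g(\sigma_ls_l)]=1$. Since $F(PG)=PF(G)$, it suffices to treat $P=I$. As $\Lambda\to\infty$, this equilibrium tends to $U=I$, so it lies on the slow manifold.

By (5), the linearization of $X$ at $I$ multiplies the entry $\Theta_{ij}$ of a skew-symmetric perturbation by $-(\kappa_i+\kappa_j)$. The equilibrium is therefore exponentially stable. Interchanging $f$ and $g$ reverses the sign of (7), which makes it unstable. □

## 3 Relation with Existing Algorithms

Give $O(N)$ the metric $\langle\Theta U,\Theta'U\rangle=\frac12\operatorname{tr}(\Theta^T\Theta')$. Then $\langle(a\wedge b)U,\Theta U\rangle=a^T\Theta b$, so a function $\Phi(u_l)$ of one column has gradient $(\nabla\Phi(u_l)\wedge u_l)U$. The first term of (5) is thus a gradient term. The remaining sum vanishes for every $n$ exactly when $f$, $g$ and the identity function are linearly dependent.

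**Natural gradient algorithm:** For $g(y)=y$ only the gradient terms are present. In fact the usual loss [4]

$$L(G)=-\log|\det G|+\sum_iE\int_0^{y_i}f(t)\,dt \tag{8}$$

satisfies $\dot L=-\|R_{fg}-I\|_F^2$ along (2).

**EASI and nonlinear PCA:** EASI [18] has one linear function, and nonlinear PCA is obtained in [1] from $g(y)=f(y)-y$. Both pairs are linearly dependent with the identity, so our theorems do not apply to them.

**Generalized EASI algorithms:** These rules, treated in [1, Section 4], have mean flow

$$\dot G=-\big(GG^T-I+R_{fg}-R_{fg}^T\big)G \tag{9}$$

for sources of unit variance. The proof of Lemma 2 applies with $\sigma=1$. The derivative of the Gaussian field is now $\Delta\mapsto-(\Delta+\Delta^T)$, the reduced field is twice (7), and the separating equilibria are the signed permutations. The appendices work for any $\sigma>0$, so Theorems 1 and 2 also hold for (9).

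## 4 Global Stability Analysis

**Theorem 1** *Suppose that*

1. *$f$ and $g$ satisfy (A).*
2. *Neither function is linear, and no linear combination of them with two nonzero coefficients is a polynomial.*
3. *$V$ is a smooth vector field on a closed manifold $M$, smoothly embedded in the unit sphere of $\mathbb R^d$, and $0<\epsilon\le1/4$.*

*Then there are an integer $N$, independent $\epsilon$-regular sources $s_1,\dots,s_N$, a constant $c>0$ and a $C^1$ embedding $\iota:M\to GL(N)$ with the following properties.*

*(a) The manifold $\iota(M)$ is normally attracting for (2), and $F\circ\iota=c\,D\iota\,\tilde V$ for a field $\tilde V$ with $\|\tilde V-V\|_{C^1}<\epsilon$.*

*(b) Every separating equilibrium is exponentially stable, and becomes unstable if $f$ and $g$ are interchanged.*

*(c) Every $G\in\iota(M)$ satisfies $G_{il}^2<\epsilon\sum_jG_{ij}^2$ for all $i,l$. Moreover, $\|\iota(x)-\iota(x')\|_F\ge\frac\sigma2|x-x'|$.*

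Appendix A contains the proof. Every closed manifold embeds in a sphere, so assumption 3 does not restrict the dynamics.

Part (b) says that the sources pass the local stability test of [1, Theorem 1], and that the interchange proposed in [1, Corollary 2] is no remedy. Part (c) says that no source supplies a fraction $\epsilon$ of the power of any output, and that the motion does not shrink as the accuracy improves.

For a cubic and a sigmoid, oscillations require very few sources.

**Theorem 2** *Let one of $f,g$ be $y^3$ and the other be $\tanh(ay)$ or $\arctan(ay)$, with $a>0$. For every $N\ge3$ and $0<\epsilon\le1/4$, there are $N$ independent $\epsilon$-regular sources for which (b) holds and (2) has an exponentially attracting periodic orbit. This orbit contains no separating matrix and has Frobenius diameter at least $2\sigma$.*

The proof is given in Appendix B.

**Corollary 1** *Under assumptions 1 and 2 of Theorem 1, there are independent $\epsilon$-regular sources for which (b) holds and (2) has an attractor with a dense orbit, dense periodic orbits and positive topological entropy.*

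**Proof:** Let $V$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Every sufficiently $C^1$-close field generates a transitive Anosov flow, which has these properties [19]. □

A *Lyapunov function* is a continuous function on $GL(N)$ that strictly decreases along every non-constant trajectory.

**Corollary 2** *Under assumptions 1 and 2 of Theorem 1, there are independent $\epsilon$-regular sources for which (2) has no Lyapunov function. In particular, let $f,g$ satisfy (A), with $g$ a polynomial and $f$ not a polynomial. Then (2) has a Lyapunov function for every $N$ and all independent $\epsilon$-regular sources if and only if $g$ is linear.*

**Proof:** Apply Theorem 1 to the rotation of a circle, with a small tolerance. This gives a periodic orbit, which excludes a Lyapunov function. In the second statement, assumption 2 holds whenever $g$ is nonlinear. If $g$ is linear, absorb its slope into $f$ and use (8). □

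### 4.1 Practical Considerations

The failure to converge survives discrete steps and finite samples. We take the samples to be independent and identically distributed.

**Corollary 3** *Let $\mathcal A$ be the periodic orbit of Theorem 2, or a manifold from Theorem 1 on which $F$ has no zero. There are an open set $\mathcal U\supset\mathcal A$ and a compact set $\mathcal K\supset\mathcal U$, containing no separating matrix, with the following properties.*

1. *Almost surely, for all sufficiently large batches and sufficiently small $\mu>0$, the batch algorithms II1 and II2 started in $\mathcal U$ remain in $\mathcal K$ and do not converge. This also holds with the normalized step $\mu/(1+\mu\|R_{fg}\|)$ of [1].*
2. *The on-line II2 algorithm, started in $\mathcal U$ with deterministic positive steps satisfying $\sum\mu_n=\infty$, remains in $\mathcal K$ and does not converge, with probability tending to one as $\sum\mu_n^2\to0$.*

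**Proof:** Choose a compact neighbourhood $\mathcal K\subset GL(N)$ of $\mathcal A$ containing no separating matrix and no zero of $F$. By exponential attraction, there are a neighbourhood $\mathcal U$ and a time $T$ such that trajectories from $\overline{\mathcal U}$ stay in the interior of $\mathcal K$ and lie in $\mathcal U$ during $[T,T+1]$.

Consider a recursion $G_{n+1}=G_n+\mu_n(F(G_n)+e_n)$ started in $\mathcal U$. Suppose that the steps are small, and that the partial sums of $\mu_ne_n$ are small over every interval of total step length at most $T+1$. By Gronwall's inequality, the recursion returns to $\mathcal U$ without leaving $\mathcal K$. By repetition, it never leaves $\mathcal K$.

In the batch case, the uniform law of large numbers and the smallness of $\mu$ make $e_n$ uniformly small on $\mathcal K$. The increments are then bounded away from zero, which excludes convergence.

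In the on-line case, $\sum\mu_ne_n$, stopped on leaving $\mathcal K$, is a martingale with second moments at most $C\sum\mu_n^2$. It converges, and by Doob's inequality it is uniformly small with high probability. If $G_n$ converged on that event, then $\sum\mu_nF(G_n)$ would converge. The limit of $G_n$ would be a zero of $F$ in $\mathcal K$, which is impossible. □

With the usual initialization $W=I$, Corollary 3 applies to every mixing matrix $H\in\mathcal U$.

## 5 Conclusions

With a linear $g$, the inversion of a nonlinear correlation matrix is a descent method. With two nonlinearities satisfying the assumptions of Theorem 1, suitable independent sources make it reproduce any smooth flow on a closed manifold to any accuracy, while all separating solutions remain stable. A global convergence theorem for such a pair therefore needs assumptions beyond independence, symmetry, log-concavity and local stability.

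These are worst-case results. Our sources are close to Gaussian and need not be identically distributed, and the motion is slow. We have not estimated the basins of attraction, or the number of sources in Theorem 1. The theorem leaves open the pairs excluded by assumption 2, such as two polynomials.

## A Proof of Theorem 1

We first find a simple field that carries $V$. We then replace it, in several steps, by fields in larger dimensions, ending with a member of $\mathcal F_N$. At each step all earlier choices are held fixed.

By completeness of the Hermite polynomials, assumption 2 has two consequences. Infinitely many $\gamma_n$ are nonzero, since $g_1f-f_1g$ is not a polynomial. Also, the vectors $(f_j,g_j)$ with $j\ge3$ span $\mathbb R^2$, since otherwise a nontrivial combination of $f$ and $g$ would be linear.

Let $j_0\ge3$ be the first index with $(f_{j_0},g_{j_0})\ne0$, and let $k_0>j_0$ be the first with $\omega_{j_0k_0}\ne0$. Then

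$$3\le j<k\ \text{ and }\ \omega_{jk}\ne0\quad\Longrightarrow\quad j\ge j_0\ \text{ and }\ k\ge k_0. \tag{10}$$

Set $n_0=j_0+k_0$ and $\mathcal E=\{n\ne n_0:\gamma_n\ne0\}$. The set $\mathcal E$ is infinite.

We will use Descartes' rule in the following form: a nonzero real combination of $m$ monomials has at most $m-1$ positive zeros, counted with multiplicity.

### A.1 A Constant Torque and Column Potentials

**Lemma 3** *Let $D=2d+1$. There are a skew-symmetric matrix $J$ and even polynomials $\Phi_1,\dots,\Phi_D$ such that the following field on $O(D)$ carries $V$, where $q_l$ is column $l$ of $Q$:*

$$\dot Q=\Big(J+\sum_{l=1}^D\nabla\Phi_l(q_l)\wedge q_l\Big)Q. \tag{11}$$

**Proof:** For $\delta>0$ and $x\in M$, put

$$z(x)=\frac{(x,\delta V(x))}{\sqrt{1+\delta^2|V(x)|^2}},\qquad w(x)=\frac{(\sqrt2,z(x))}{\sqrt3},\qquad Q(x)=I-2w(x)w(x)^T.$$

The first column of $Q(x)$ is $-\frac13(1,2\sqrt2\,z(x))$. For small $\delta$, the map $x\mapsto Q(x)$ is therefore an embedding that satisfies the distance condition in the definition of carrying. Let $\mathcal M$ be its image, and let $\mathcal M_1$ be the manifold of its first columns. Near $\mathcal M$ define

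$$\Psi(Q)=\operatorname{tr}Q-\operatorname{dist}(q_1,\mathcal M_1)^2.$$

At a reflection $Q=I-2ww^T$, for skew-symmetric $\Theta$,

$$\operatorname{tr}(e^\Theta Q)=D-2-\tfrac12\|\Theta_\perp\|_F^2+O(\|\Theta\|^3),$$

where $\Theta_\perp$ is the compression of $\Theta$ to $w^\perp$. So the Hessian of the trace is negative semidefinite, and its kernel is the tangent space to the manifold of reflections. On that manifold, $q_1=e_1-2w_1w$ is a local coordinate because $w_1\ne0$. It follows that $\mathcal M$ is a critical manifold of $\Psi$, with Hessian negative definite in the normal directions.

The slow manifold theorem now applies to $\Lambda\operatorname{grad}\Psi+JQ$. The reduced field is the orthogonal projection of $JQ$ onto $T\mathcal M$. Choose

$$J(x_0,x,x')=\delta^{-1}(0,x',-x),\qquad (x_0,x,x')\in\mathbb R\times\mathbb R^d\times\mathbb R^d.$$

A tangent vector $\dot x$ of $M$ corresponds to $\dot Q=2(\dot w\wedge w)Q$. Differentiating $x^TV(x)=0$ gives $x^T\dot V=-\dot x^TV$. Therefore

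$$\langle\dot Q,\dot Q\rangle=\frac43|\dot z|^2,\qquad \langle JQ,\dot Q\rangle=2\dot w^TJw=\frac43\,\frac{\dot x^TV(x)}{1+\delta^2|V(x)|^2}.$$

As $\delta\to0$, these expressions converge smoothly to $\frac43|\dot x|^2$ and $\frac43\dot x^TV$. Hence the reduced field converges smoothly to $V$. Fix a small $\delta$ and then a large $\Lambda$. By Lemma 1, $\Lambda\operatorname{grad}\Psi+JQ$ carries $V$.

The function $\Lambda\Psi$ is a sum of functions of single columns. On $\mathcal M$ we have $Q_{11}=-1/3$ and $Q_{ll}\ge1/3$ for $l\ge2$, so each column stays in an open hemisphere. Each summand thus extends, from a neighbourhood of the range of its column, to an even smooth function on the sphere. Approximate these extensions in $C^2$ by even polynomials, and use openness. □

### A.2 Pinning Columns

A smooth map $t$ from the unit sphere to the skew-symmetric matrices *pins* a unit vector $v$ if

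$$t(v)=0,\qquad Dt(v)\delta=v\wedge\delta\quad\text{for all }\delta\perp v.$$

**Lemma 4** *Let $[B,v_{D+1},\dots,v_N]$ be orthogonal, with $B$ of size $N\times D$, and let $t_l$ pin $v_l$. Then $Z(U)=\sum_{l>D}t_l(u_l)U$ satisfies the slow manifold hypothesis on*

$$\mathcal M=\{[BQ,v_{D+1},\dots,v_N]:Q\in O(D)\}.$$

*A field $\Omega(U)U$ reduces to $\dot Q=B^T\Omega B\,Q$.*

**Proof:** Let $P=I-BB^T$. At $U\in\mathcal M$, the derivative of $Z$ sends $\Theta U$ to

$$\sum_{l>D}(v_l\wedge\Theta v_l)U=-(P\Theta+\Theta P)U.$$

This operator is self-adjoint, and its eigenvalues belong to $\{0,-1,-2\}$. Its kernel is $T_U\mathcal M$, and the projection onto the kernel is $\Theta\mapsto BB^T\Theta BB^T$. □

The identification of $O(D)$ with $\mathcal M$ preserves Frobenius distances, so Lemma 1 applies.

The next lemma shows that the choice of $B$ supplies all the freedom needed in (11). Write $S_n(q)=\sum_i(Bq)_i^n$.

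**Lemma 5** *There are an orthogonal matrix $[B,v_{D+1},\dots,v_N]$, degrees $n_1,\dots,n_D\in\mathcal E$ and real numbers $c_l$ such that the following field carries $V$:*

$$\dot Q=\Big(\sum_{l>D}c_l\,(B^Tv_l^{j_0})\wedge(B^Tv_l^{k_0})+\sum_{l\le D}c_l\,\nabla S_{n_l}(q_l)\wedge q_l\Big)Q. \tag{12}$$

**Proof:** We approximate (11). Multiplying the homogeneous parts of $\Phi_l$ by powers of $|q|^2$ leaves (11) unchanged. We may therefore assume that the $\Phi_l$ are forms of distinct degrees $n_l\in\mathcal E$.

We first use the convexity argument familiar from Hilbert's identities [20]. For $\ell\in\mathbb R^D$, consider the tuple of forms

$$\nu(\ell)=\big((\ell^Tq)^2,(\ell^Tq)^{n_1},\dots,(\ell^Tq)^{n_D}\big).$$

Its mean over a standard normal $\ell$ is $\bar\nu=(|q|^2,m_1|q|^{n_1},\dots,m_D|q|^{n_D})$, for constants $m_l$.

This mean lies in the interior of the convex cone generated by the $\nu(\ell)$. Otherwise some nonzero linear functional would be nonnegative on every $\nu(\ell)$ and nonpositive on $\bar\nu$. Its value on $\nu(\ell)$ would then be the zero polynomial in $\ell$. That is impossible, because the degrees are distinct and powers of linear forms span the forms of each degree. Hence, for some $b>0$, there is a finite representation

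$$\bar\nu+b\,(0,\Phi_1,\dots,\Phi_D)=\sum_ib_i\,\nu(\ell_i),\qquad b_i>0.$$

Next write $J$ as a finite sum $\sum_ex_e\wedge x_e'$, and let $v=(1,2,3)^T/\sqrt{14}$. By Descartes' rule, $v,v^{j_0},v^{k_0}$ form a basis of $\mathbb R^3$. So there are $D\times3$ matrices $A_e$ with

$$A_ev=0,\qquad A_ev^{j_0}=x_e,\qquad A_ev^{k_0}=x_e'.$$

For large $T$, form a list containing $\lfloor Tb_i\rfloor$ copies of each $\ell_i$ and one copy of the three columns of each $A_e$. Summing over this list, $C_T=T^{-1}\sum\ell\ell^T$ tends to $I$. Let the rows of $B$ be the vectors $(TC_T)^{-1/2}\ell$. Then $B^TB=I$ and

$$T^{n_l/2-1}S_{n_l}\longrightarrow m_l|q|^{n_l}+b\,\Phi_l.$$

Take $c_l=T^{n_l/2-1}/b$ for $l\le D$. Radial functions contribute no torque, so the second sum in (12) tends in $C^1$ to the sum in (11).

For each $e$, place $v$ in the three coordinates belonging to $A_e$, with zeros elsewhere. These vectors are orthonormal and are annihilated by $B^T$. Include them among the $v_l$, with $c_l=T$, and complete the orthonormal basis, with $c_l=0$. The first sum in (12) is then $C_T^{-1/2}JC_T^{-1/2}$, which tends to $J$. Openness finishes the proof. □

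### A.3 Weighted Torques

In (5), the gradient term is tied to the other terms. We separate them by introducing weights, which will be removed in Section A.4. Let

$$\pi=(2,1,1)^T/\sqrt6,\qquad \beta_j=\sum_i\pi_i^{j+1},$$

so that $\beta_1=1$. For an integer $r\ge0$, define $\tau_n^{(r)}$ and $\mathcal F_N^{(r)}$ as in (5) and (6), with $f_j,g_j$ replaced by $\beta_j^rf_j,\beta_j^rg_j$. Thus $\mathcal F_N^{(0)}=\mathcal F_N$.

**Lemma 6** *For large $r$, some field in $\mathcal F_N^{(r)}$ carries $V$.*

**Proof:** With $\eta(j,k)=\beta_j\beta_k/\beta_{j+k-1}$, we have

$$\beta_{n-1}^{-r}\tau_n^{(r)}(u)=\gamma_nu^{n-1}\wedge u+\sum_{3\le j<k,\ j+k=n}\omega_{jk}\,\eta(j,k)^r\,u^j\wedge u^k.$$

The entries of $\pi$ are not all equal, so $\log\beta_j$ is strictly convex. Hence $\eta$ is strictly decreasing in either variable when the other exceeds 1. In particular, $\eta_0:=\eta(j_0,k_0)<\eta(1,k_0)=1$. By (10), every other pair that occurs in these sums has $\eta(j,k)<\eta_0$.

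Put $\Lambda=\eta_0^{-r}$ and $\theta=\gamma_{n_0}/\omega_{j_0k_0}$. Suitable scalar multiples $\tilde\tau_n$ of $\tau_n^{(r)}$ then satisfy, as $r\to\infty$,

$$\tilde\tau_n=u^{n-1}\wedge u+o(\Lambda^{-1})\quad(n\in\mathcal E),\qquad \tilde\tau_{n_0}=\theta\,u^{n_0-1}\wedge u+\Lambda^{-1}u^{j_0}\wedge u^{k_0}.$$

Take the data of Lemma 5. For each $l>D$, choose an odd polynomial

$$\psi_l(x)=c_l\theta x^{n_0-1}+\sum_{n\in\mathcal E}d_{ln}x^{n-1}$$

such that $\psi_l(x)=x$ and $\psi_l'(x)=0$ at every entry $x$ of $v_l$. These conditions hold automatically at zero. If the entries have $m$ distinct nonzero absolute values, there remain $2m$ linear conditions. By Descartes' rule, they can be met using any $2m$ degrees from $\mathcal E$. The torque $\psi_l(u)\wedge u$ then pins $v_l$.

Give column $l>D$ the torque

$$\Lambda\Big(c_l\tilde\tau_{n_0}+\sum_nd_{ln}\tilde\tau_n\Big)=\Lambda\,\psi_l(u)\wedge u+c_l\,u^{j_0}\wedge u^{k_0}+o(1).$$

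Give column $l\le D$ the torque $c_ln_l\tilde\tau_{n_l}$. The errors lie in a fixed finite-dimensional space of polynomials, so the resulting field has the form (4). Since $nB^T(Bq)^{n-1}=\nabla S_n(q)$, Lemma 4 shows that its reduced field is (12). Apply Lemma 1. □

### A.4 Removing the Weights

Call a unit vector *flat* if its nonzero entries all have the same absolute value $\alpha$. Fix $r\ge0$ and put

$$a(t)=\sum_j\beta_j^rf_jt^j,\qquad b(t)=\sum_j\beta_j^rg_jt^j,\qquad w=ab'-a'b,\qquad p=g_1a-f_1b.$$

The functions $w$ and $p$ are odd and have no linear term. Denote their Taylor coefficients by $w_j$ and $p_j$.

Let $v$ be flat. Split a perturbation as $\delta=\delta'+\delta''$, where $\delta'$ is supported on the support of $v$ and $\delta''$ on its complement. The generating function $a(tu)\wedge b(tu)=\sum_nt^n\tau_n^{(r)}(u)$ vanishes at $u=v$, and its derivative there is

$$\frac t\alpha\,v\wedge\big(w(t\alpha)\delta'+p(t\alpha)\delta''\big).$$

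Comparing coefficients gives

$$\tau_n^{(r)}(v)=0,\qquad \alpha^{2-n}D\tau_n^{(r)}(v)\delta=v\wedge(w_{n-1}\delta'+p_{n-1}\delta''). \tag{13}$$

**Lemma 7** *The functions $w$ and $p$ are linearly independent. Consequently there are two degrees $n',n''$ such that every flat vector is pinned by a combination of $\tau_{n'}^{(r)}$ and $\tau_{n''}^{(r)}$.*

**Proof:** We have $a(t)=\sum_i\varpi_i\hat f(\varpi_it)$, where the $\varpi_i>0$ are the entries of $\pi^{\otimes r}$, and similarly for $b$. The Cauchy–Schwarz inequality gives $|\hat f(t)|+|\hat g(t)|\le Ce^{2|t|^2}$. Thus $a$ and $p$ are entire of finite order. They grow at most polynomially on the real axis, and $a>0$ on $(0,\infty)$. The function $p$ is not a polynomial, since $p_{n-1}=\beta_{n-1}^r\gamma_n$.

Suppose that $w$ and $p$ are dependent. Since $a'p-ap'=f_1w$, there is a real $\lambda$ with

$$a'p-ap'=\lambda p. \tag{14}$$

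If $p$ vanishes to order $m\ge3$ at zero, then $\lambda=(1-m)f_1<0$. On $(0,\infty)$, (14) is a regular homogeneous linear equation for $p$, so $p$ has no zero there. Replacing $p$ by $-p$ if necessary, assume that $p>0$ on this ray.

The meromorphic function $\zeta=a/p$ satisfies $\zeta'=\lambda/p$. It is therefore transcendental and has no finite critical value. On $(0,\infty)$ it decreases to a limit $\zeta_\infty\ge0$. For some $K$ and all large $t$,

$$\zeta(t)-\zeta_\infty=|\lambda|\int_t^\infty\frac{dx}{p(x)}\ge t^{-K}. \tag{15}$$

Bergweiler and Eremenko [21, Corollary 3] proved that a meromorphic function of finite order with finitely many critical values has finitely many asymptotic values. So a small punctured disc centred at $\zeta_\infty$ contains no critical or asymptotic value, and $\zeta$ is a covering over it. Let $\Omega$ be the component of its preimage that contains the tail of the positive ray.

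Suppose that the covering on $\Omega$ has finite degree $k$. Then $\Omega$ is the image of a punctured disc under an injective holomorphic map $\chi$, with $\zeta(\chi(z))=\zeta_\infty+z^k$. This map is unbounded near zero, and injectivity excludes an essential singularity, so it has a pole there. Hence $\Omega$ contains a punctured neighbourhood of infinity, on which $\zeta$ is bounded. This makes $\zeta$ rational, a contradiction.

The covering is therefore universal. There is an injective holomorphic map $\chi$ from a right half-plane onto $\Omega$ with $\zeta(\chi(z))=\zeta_\infty+e^{-z}$. After translation by an imaginary period, large real $z$ correspond to the tail of the ray. Koebe's growth theorem, transferred to the half-plane, gives $|\chi(z)|\le Cz^2$ for large real $z$. Thus $\zeta(t)-\zeta_\infty\le e^{-\sqrt{t/C}}$, which contradicts (15).

This proves independence. Choose $n',n''$ for which the two vectors $(w_{n-1},p_{n-1})$ are independent. Expressing $(1,1)$ in this basis and using (13) gives a pinning torque. □

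**Lemma 8** *If a field in $\mathcal F_D^{(r+1)}$ carries $V$, for some $D$, then so does a field in $\mathcal F_{3D}^{(r)}$.*

**Proof:** Take $B=I_D\otimes\pi$. The complement of its range has an orthonormal basis consisting of the flat vectors

$$e_i\otimes(0,1,-1)^T/\sqrt2,\qquad e_i\otimes(1,-1,-1)^T/\sqrt3\qquad(1\le i\le D).$$

Pin them using Lemma 7. Since $B^T(Bq)^j=\beta_jq^j$, we have $B^T\tau_n^{(r)}(Bq)B=\tau_n^{(r+1)}(q)$. Give the first $D$ columns the coefficients of the given field, and apply Lemmas 4 and 1. □

### A.5 Stability of the Separating Solutions

By Lemma 6 and $r$ applications of Lemma 8, some field $X\in\mathcal F_D$ carries $V$, for a new value of $D$. Let $c_{ln}$ be its coefficients. One more enlargement will make all $\kappa_l$ positive and all matrix entries small.

Let $T$ be a power of two, and put $\alpha=T^{-1/2}$ and $N=TD$. Take a Hadamard matrix of order $T$, scaled to be orthogonal, with first column $\alpha\mathbf 1$. Put $B=I_D\otimes\alpha\mathbf 1$. The other Hadamard columns, placed in each of the $D$ blocks, form a flat orthonormal basis $v_{D+1},\dots,v_N$ of the complement. Moreover,

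$$\alpha^{2-n}B^T\tau_n(Bq)B=\tau_n(q).$$

Let $n',n''$ be the degrees of Lemma 7 for $r=0$. Choose $n_*\in\mathcal E$ larger than these and than all the degrees used in $X$. Give every column the torque $\gamma_{n_*}\alpha^{3-n_*}\tau_{n_*}$, and add the following terms.

- For $l\le D$, add $\sum_nc_{ln}\alpha^{2-n}\tau_n$.
- For $l>D$, add a combination of $\alpha^{2-n'}\tau_{n'}$ and $\alpha^{2-n''}\tau_{n''}$ that makes the total torque pin $v_l$. By (13), its two coefficients can be chosen to remain bounded as $\alpha\to0$.

All degrees are even, so every column has

$$\kappa_l=\gamma_{n_*}^2\alpha^{3-n_*}+O(\alpha^{4-n_*}).$$

The first $D$ torques reduce, through Lemma 4, to $X+O(\alpha)$. Fix $\alpha$ so small that this field carries $V$, all $\kappa_l$ are positive, and $\alpha^2<\epsilon$.

Now multiply the pinning torques by a large $\Lambda$. This preserves the signs of the $\kappa_l$. By Lemma 1, the resulting field in $\mathcal F_N$ carries $V$ on a manifold arbitrarily close to a subset of $\mathcal M$. Every matrix in $\mathcal M$ has unit rows and entries of absolute value at most $\alpha$. Lemma 2, followed by the change of variable $G=\sigma U$, gives (a), (b) and (c). □

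## B Proof of Theorem 2

Interchanging $f$ and $g$ changes the signs of all $\tau_n$ and $\gamma_n$, and leaves $\mathcal F_N$ unchanged. We may therefore take $f(y)=y^3$. Then $f_1,f_3>0$ and $f_j=0$ for $j\ge5$.

For both sigmoids, $g'$ is the Fourier transform of a positive even density. Gaussian smoothing preserves this property, so

$$g_{2i+1}=\frac{(-1)^im_{2i}}{(2i+1)!},$$

where the $m_{2i}>0$ are moments of a positive measure. Hence every $\gamma_n$ is nonzero, and $\omega_{35}\ne0$. Log-convexity of the moments gives $|g_{n-3}/g_{n-1}|=O(n^2)$. For $n\ge8$ it follows that

$$\tau_n/\gamma_n=u^{n-1}\wedge u+O(n^2)\,u^3\wedge u^{n-3}. \tag{16}$$

Let $N=3$. Using $\tau_4,\tau_6,\tau_8$, give the first column $u$ the torque

$$t(u)=c_4\,u^3\wedge u+c_6\,u^5\wedge u+\theta\,u^7\wedge u+u^3\wedge u^5,$$

where $c_4,c_6$ are free and $\theta=\gamma_8/\omega_{35}$. Give the other columns zero torque for now.

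Write $S_n=\sum_iu_i^n$, and let $\nabla$ denote the gradient on the unit sphere. The first column obeys the closed equation

$$\dot u=t(u)u=\tfrac14(c_4+S_6)\nabla S_4+\tfrac16(c_6-S_4)\nabla S_6+\tfrac\theta8\nabla S_8.$$

Newton's identities for the three numbers $u_i^2$ give

$$S_8=\tfrac16-S_4+\tfrac12S_4^2+\tfrac43S_6.$$

Let $v$ be a unit vector with distinct positive entries. The vectors $v,v^3,v^5$ are independent, so $(S_4,S_6)$ are local coordinates at $v$. Choose $c_4,c_6$ so that $v$ is an equilibrium. In these coordinates the Jacobian at $v$ is

$$\Gamma\begin{pmatrix}\theta/8&1/4\\-1/6&0\end{pmatrix},$$

where $\Gamma$ is the Gram matrix of $\nabla S_4$ and $\nabla S_6$. Its determinant is $\det\Gamma/24>0$. Since $\Gamma_{11}=16(S_6-S_4^2)$ and $\Gamma_{12}=24(S_8-S_4S_6)$, its trace is

$$2\theta(S_6-S_4^2)+2(S_8-S_4S_6).$$

This is a nonzero polynomial in $(S_4,S_6)$, because the coefficient of $S_4S_6$ is $-2$. Choose $v$ where it does not vanish. After replacing $t$ by $-t$ if necessary, $v$ is exponentially stable.

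The torque $t(v)$ annihilates $v$. It is nonzero, since its compression to $v^\perp$ is that of $\pm v^3\wedge v^5$. Thus, when the first column rests at $v$, the other two rotate around it at a constant nonzero speed. The circle

$$\{U\in SO(3):u_1=v\}$$

is a normally attracting periodic orbit. It has Frobenius diameter $2\sqrt2$, and its first column has three nonzero entries.

It remains to make all $\kappa_l$ positive. Adding $C\tau_n/\gamma_n$ to the first torque increases $\kappa_1$ by $C$. Fix $C$ so that $\kappa_1>0$. By (16), the added torque tends to zero in $C^1$ near $v$ as $n\to\infty$, because every entry of $v$ is smaller than one. The orbit therefore persists for large $n$. It also persists when we give columns 2 and 3 small positive multiples of $u^3\wedge u$, which makes $\kappa_2,\kappa_3>0$.

For $N>3$, give each additional column a large positive multiple of $u^3\wedge u$. This torque pins $e_l$ and has $\kappa_l>0$. Lemmas 4 and 1, with $B=[e_1,e_2,e_3]$, preserve the orbit. Lemma 2 completes the proof. □
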